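# Exact sampling exponents for the parity of a stable count law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order in the exponent, how many observations are needed to find the parity of a grouped count under a homogeneous real-stable law. The parity is a product of real factors and is exponentially small in the variance $V$ of the count. If every factor has modulus at least $\gamma$, then $V^{(1+o(1))\log V/\operatorname{artanh}\gamma}$ independent observations are necessary and sufficient to find its sign. If the observer may apply external fields, the answer is $V^{\pi/\arcsin\gamma-1+o(1)}$. The upper bounds are certificates: they return the parity with small relative error, remain sound when the margin $\gamma$ fails, and do not depend on the number of categories or on their probabilities. The lower bounds hold with two categories and adaptive, unbounded fields. The same exponents, in terms of the total count and with $\gamma=\cos(\phi/2)$, govern characters whose values lie in an arc of length $\phi<\pi$. At polynomial sample sizes we find the limiting minimax error for every continuous average of the factors. Characters with three values, and parities with vanishing margin, can require exponentially many observations.

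**Keywords.** analytic continuation; minimax estimation; parity; real-stable polynomials; sign problem.

## 1 Introduction and relation to previous work

Consider a count vector $A=(A_1,\dots,A_m)$ of total $k$ whose generating polynomial is real stable. The count $A_S$ of a set of categories is distributed as a sum of independent Bernoulli variables, so its parity factorizes:

$$\Pi=\mathbb E(-1)^{A_S}=\prod_{j=1}^k t_j,\qquad -1\le t_j\le1 .$$

The factors are not observed. Since $|\Pi|\le e^{-2\operatorname{Var}(A_S)}$, averaging the observed parities takes exponentially many observations to reveal even the sign of $\Pi$. We ask how much of this cost stability removes.

Schubr [1] showed that it can sometimes be avoided. His covariance test certifies that every $t_j$ exceeds a positive margin. The test can succeed only if $\sum_j(t_j-\bar t)^2<2$, where $\bar t$ is the average factor, so it concerns nearly binomial counts. He also exhibited stable laws with equal means and covariances and opposite parity.

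We allow factors of both signs and arbitrary spread, and require success whenever $\min_j|t_j|\ge\gamma$. For counts of variance at most $V$, we show that the optimal number of observations is

$$\exp\Big\{(1+o(1))\frac{\log^2V}{\operatorname{artanh}\gamma}\Big\}\quad\text{without external fields},\qquad V^{\pi/\arcsin\gamma-1+o(1)}\quad\text{with external fields}.$$

Thus a fixed margin always removes the exponential cost. No procedure using only the original law has polynomial cost, while external fields make the cost polynomial. At $\gamma=1/2$ they give $V^{5+o(1)}$.

Continuation through a zero-free region is an established method. Barvinok [3] approximates partition functions from logarithmically many exact Taylor coefficients. Yin and Zhang [4] use analytic extrapolation to carry high-temperature estimates across a zero-free region. Taylor expansion and continuation from simulable parameters are also standard responses to the sign problem in lattice field theory [5], and they correspond to our two observation models. The role of harmonic measure in continuation from inexact data is classical [6], as is the rate $\operatorname{artanh}\gamma$ for polynomial approximation of the sign function [7]. We use these principles in the upper bounds.

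The lower bounds follow the moment-matching method of functional estimation [8, 9]. For Poisson-binomial laws, learning in total variation has a cost independent of $k$ [10], but gives only additive information about $\Pi$. Diakonikolas, Kane and Stewart [11] showed that recovering the individual parameters has cost exponential in the inverse accuracy.

Our contribution is the pair of exact exponents, together with a certificate whose soundness needs no margin. The main step is the lower bound. We construct stable laws of opposite parity that remain close under every external field, and we control their likelihood ratio at every count by the Grace–Walsh–Szegő theorem. The same tools show exactly how many moments are visible at each polynomial sample size.

## 2 Stable counts and the contour representation

A *stable count law* is a law whose generating polynomial $p(z)=\mathbb E\prod_i z_i^{A_i}$ is homogeneous of degree $k$ and does not vanish when all variables lie in the open upper half-plane; see [2] for background. For a set $S$ of categories, $Y=k-2A_S$ is distributed as a sum of $k$ independent signs [1, Lemma 2.1]. We call their means $t_1,\dots,t_k$ the *factors*, and $\min_j|t_j|$ the *margin*. Then

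$$\Pi=\prod_jt_j,\qquad \sum_j(1-t_j^2)=4\operatorname{Var}(A_S).\tag{1}$$

Every list of factors occurs, for the *binary law* $p(z)=\prod_j\big(\frac{1+t_j}2z_1+\frac{1-t_j}2z_2\big)$ with $S=\{2\}$.

The observer knows $k$ and the character to be estimated. In the *iid model*, the observations are independent copies of $A$. In the *tilted model*, the observer chooses a field $h\in\mathbb R^m$ before each observation, possibly using earlier ones, and receives a draw from the law proportional to $e^{h\cdot A}\mathbb P(A)$. To treat the models together, define a function $u$ and a budget $N_*$ by

$$
\begin{aligned}
&\text{iid model:}&&u=\operatorname{artanh},&&N_*(V,\varepsilon,\gamma)=V^{\log(V/\varepsilon)/u(\gamma)},\\
&\text{tilted model:}&&u=\arcsin,&&N_*(V,\varepsilon,\gamma)=V^{-1}(V/\varepsilon)^{\pi/u(\gamma)}.
\end{aligned}\tag{2}
$$

In statements involving $N_*$, the number $0<\gamma<1$ is fixed, $V\to\infty$, and $V^{-C_0}\le\varepsilon\le1/2$ for an arbitrary fixed $C_0$. Positive constants $c,C$ may depend on parameters declared fixed. They never depend on the law or on $m,k,V,\varepsilon,N$. We write $T_r$ for the Chebyshev polynomial of degree $r$.

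**Lemma 2.1 (Contour representation).** *Let $Y=\sum_i\lambda_iA_i$ with $\lambda_i\in[-1,1]$. Then $\psi(y)=\log\mathbb Ee^{yY}$ is analytic for $|\operatorname{Im}y|<\pi/2$. The tilted mean*

$$M(w)=\psi'(\operatorname{artanh}w)$$

*is analytic on $W=\mathbb C\setminus\{w\in\mathbb R:|w|\ge1\}$. On each fixed compact subset of $W$,*

$$|M(w)-M(0)|\le CV\tag{3}$$

*with $V=k$. For $f$ analytic near $[-1,1]$, put*

$$\mathcal L(f)=\frac1{2\pi i}\oint f(x)\,\frac{kx+M(-1/x)}{x^2-1}\,dx,\tag{4}$$

*where the contour surrounds $[-1,1]$ once. Then for $0<\phi<\pi$,*

$$\psi(i\phi/2)=\mathcal L(f_\phi),\qquad f_\phi(t)=\log\Big(\cos\frac\phi2+it\sin\frac\phi2\Big).\tag{5}$$

*If $Y=k-2A_S$, then $\mathcal L(f)=\sum_jf(t_j)$, and (3) holds for every $V\ge\operatorname{Var}(A_S)$.*

*Proof.* For $y$ in the strip, all $e^{y\lambda_i}$ lie in the open right half-plane. By homogeneity $p$ has no zero there, so $\psi$ is analytic. Also $\psi(0)=0$ and $\operatorname{Re}\psi(y)\le k|\operatorname{Re}y|$. The Borel–Carathéodory inequality, applied along a chain of discs, and Cauchy's estimate give $|\psi'|\le Ck$ on compact sets. Since $\tanh$ maps the strip conformally onto $W$, this proves (3).

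The fraction $G(x)$ in (4) is analytic off $[-1,1]$ and asymptotic to $k/x$. Cauchy's formula gives $\mathcal L(1)=k$ and $\mathcal L(t\mapsto1/(x-t))=G(x)$. With $w=-1/x$,

$$\frac{t+w}{1+tw}=\frac{x^2-1}{x-t}-x ,$$

so $\mathcal L$ sends the left side to $M(w)$. At $w=\tanh y$ the left side is the $y$-derivative of $\log(\cosh y+t\sinh y)$. Integration from $0$ to $i\phi/2$ gives (5).

For $Y=k-2A_S$ we have $\mathbb Ee^{yY}=\prod_j(\cosh y+t_j\sinh y)$. Hence

$$M(w)=\sum_j\frac{t_j+w}{1+t_jw}=M(0)+w\sum_j\frac{1-t_j^2}{1+t_jw}.\tag{6}$$

The first expression gives $G(x)=\sum_j1/(x-t_j)$, and so $\mathcal L(f)=\sum_jf(t_j)$. The second, with (1), gives (3). □

Tilting a sum of independent signs by $e^{yY}$ keeps the signs independent. Their new means are the summands $(t_j+w)/(1+t_jw)$ in (6), where $w=\tanh y$.

## 3 Calibration of the tilted mean

Both models estimate $M$ with error about $\sqrt{V/N}$. The iid model does so on a disc of radius about $V^{-1/2}$, and the tilted model does so near a fixed interval. This difference accounts for the two budgets in (2).

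**Theorem 3.1 (Simultaneous estimation of analytic statistics).** *Let $Y$ and $V\ge1$ be as in Lemma 2.1. Fix $b>1$ and $\eta>0$. In either model there is a compact set $\Omega$, star-shaped about zero and containing the closed unit disc in its interior, with the following property. From $N\ge\max(V,C)$ observations one can construct $\widehat{\mathcal L}$ such that, with probability at least $9/10$, all $f$ analytic near $\Omega$ satisfy*

$$|\widehat{\mathcal L}(f)-\mathcal L(f)|\le C\max_\Omega|f|\times
\begin{cases}N^{-1/2}&\text{in the iid model},\\ V^{1/2}N^{-1/2+\eta}&\text{in the tilted model}.\end{cases}\tag{7}$$

*In the iid model $\Omega$ is a disc of radius $C\sqrt V$. In the tilted model it depends only on $b,\eta$ and contains no real $x$ with $|x|\ge b$.*

*Proof.* We estimate $M$ on a convex neighborhood $U$ of zero whose closure lies in the open unit disc. We then take $\Omega=\{0\}\cup\{x:-1/x\notin U\}$. The estimator $\widehat{\mathcal L}$ is (4) with contour $\partial\Omega$ and with the estimate $\widehat M$ in place of $M$.

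In the iid model put

$$\widehat M(w)=\frac{\sum_aY_ae^{yY_a}}{\sum_ae^{yY_a}},\qquad y=\operatorname{artanh}w .$$

By (3) and the Schwarz lemma, $|\psi(y)-y\mathbb EY|\le CV|y|^2$ near zero. Choose $r=c/\sqrt V\le 1/32$ so that $\varphi(y)=\mathbb Ee^{y(Y-\mathbb EY)}$ has modulus in $[1/2,2]$ for $|y|\le16r$. Let $\widehat\varphi$ be the sample average of $e^{y(Y_a-\mathbb EY)}$. On $|y|=8r$,

$$\mathbb E|\widehat\varphi(y)-\varphi(y)|^2\le\varphi(2\operatorname{Re}y)/N\le2/N .$$

Cauchy's formula and Markov's inequality show that, with probability at least $9/10$, $|\widehat\varphi-\varphi|\le C/\sqrt N$ throughout $|y|\le4r$. On this event the logarithmic derivatives differ by at most $C/(r\sqrt N)$ for $|y|\le2r$. Their difference is $\widehat M-M$. Thus $|\widehat M-M|\le C\sqrt{V/N}$ on the closure of $U=\{|w|<r\}$. Finally $\oint_{\partial\Omega}|dx|/|x^2-1|\le Cr$, which gives (7).

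In the tilted model let $E_\rho$ be the open Bernstein ellipse of $[-1/b,1/b]$ with parameter $\rho$. Fix $\rho_0>1$ such that the closure of $E_{\rho_0}$ lies in the open unit disc. Interpolate $M$ at the $L=\lceil C\log N\rceil$ zeros of $T_L(bw)$. For $\rho\le\sqrt{\rho_0}$, Hermite's remainder formula [12] and (3) bound the interpolation error on $E_\rho$ by $CV\rho_0^{-L/2}$. This is at most $1/N$ if the constant in $L$ is large enough.

At each node $w$, replace $M(w)$ by the mean of $Y$ over $\lfloor N/L\rfloor$ observations with field $(\operatorname{artanh}w)\lambda$. One such observation has variance $(1-w^2)M'(w)\le CV$. Each Lagrange basis polynomial is bounded by $2$ on the interval, and hence by $2\rho^L$ on $E_\rho$. The resulting interpolant satisfies

$$\mathbb E\sup_{E_\rho}|\widehat M-M|\le CL\rho^L\sqrt{VL/N}+1/N .$$

Choose $\rho>1$ so close to one that $L^{3/2}\rho^L\le CN^\eta$, and take $U=E_\rho$. Markov's inequality gives (7). □

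## 4 From the tilted mean to parity and other characters

**Theorem 4.1 (An optimal parity certificate).** *In either model there is a procedure that uses $N_*(V,\varepsilon,\gamma)^{1+o(1)}$ observations and either abstains or returns a number $\widehat\Pi$. For every stable count law and every $S$ with $\operatorname{Var}(A_S)\le V$, both of the following hold with probability at least $9/10$.*

1. *If the procedure returns a number, then $\Pi\ne0$ and $|\widehat\Pi/\Pi-1|\le\varepsilon$.*
2. *If the margin is at least $\gamma$, then the procedure returns a number.*

The first conclusion does not assume a margin. The choice $V=k$ is always admissible.

### 4.1 One kernel for both models

**Lemma 4.2.** *Fix $0\le a<1<b$. For even $d\ge2$ put*

$$\beta(x)=\cosh\Big(d\,u\Big(\sqrt{\tfrac{a^2-x^2}{b^2-x^2}}\Big)\Big).\tag{8}$$

*This function is even and analytic off the real rays $|x|\ge b$. It is real on $[-1,1]$, decreases on $[0,a]$ from $\cosh(d\,u(a/b))$ to $1$, and has modulus at most $1$ on $[a,1]$. In the iid model, $\max_\Omega|\beta|\le(CV)^{d/2}$. In the tilted model, $|\beta|\le e^{\pi d/2}$ throughout its domain.*

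*Proof.* Both choices of $u$ are odd and analytic on $W$. Therefore $v\mapsto\cosh(d\,u(\sqrt v))$ is analytic off $[1,\infty)$. The fraction in (8) lies in $[1,\infty]$ only for real $|x|\ge b$.

On $[0,a]$ the square root decreases from $a/b$ to zero. On $[a,1]$ it is imaginary, and so is its image under $u$. In the iid model

$$\beta(x)=T_{d/2}\Big(\frac{a^2+b^2-2x^2}{b^2-a^2}\Big),$$

which gives the first bound. The second follows from $|\operatorname{Re}\arcsin|\le\pi/2$. □

### 4.2 An observable bound on the approximation error

*Proof of Theorem 4.1.* Fix $b>1$ and a small $\eta>0$. Take $Y=k-2A_S$ and $a=\gamma$, and put

$$\tau=1/\beta(0),\qquad B=\tau\beta,\qquad\varepsilon_0=\varepsilon/(100d).$$

Let $d$ be the least positive even integer with $12V\tau\le\varepsilon_0$. Then

$$d=(1+o(1))\frac{\log(V/\varepsilon)}{u(\gamma/b)}.\tag{9}$$

Near zero, the argument of $\cosh$ in (8) is $d\,u(\gamma/b)-O(dx^2)$. Hence, for large $V$, we have $B\ge1/2$ on $[0,1/d]$. Consequently

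$$I:=\int_0^1B\ge\frac1{2d}-\tau\ge\frac1{3d}.$$

Define three functions analytic near $\Omega$:

$$q(x)=\frac1I\int_0^xB(v)\,dv,\qquad \ell(x)=\int_1^x\frac{1-B(v)}v\,dv,\qquad g(x)=(1-x^2)(B(x)+2\tau).$$

The first is odd and the other two are even. For $t\in[-1,1]$, Lemma 4.2 gives $B(t)+2\tau\ge\max_{|t|\le v\le1}|B(v)|$. Therefore $g(t)\ge\int_{|t|}^1|B|\ge0$. For $t\neq0$ it follows that

$$|\operatorname{sgn}t-q(t)|=\frac1I\Big|\int_{|t|}^1B\Big|\le3d\,g(t),\qquad \big|\log|t|-\ell(t)\big|=\Big|\int_{|t|}^1\frac{B(v)}v\,dv\Big|\le\frac{g(t)}{|t|}.\tag{10}$$

Moreover $g\ge1/4$ on $[-1/d,1/d]$. Thus the statistic $\mathcal L(g)$ controls both approximation errors and detects factors near zero.

Suppose that $\mathcal L(q)$, $\mathcal L(\ell)$ and $\mathcal L(g)$ have real estimates with error at most $\varepsilon_0$. Abstain if the estimate of $\mathcal L(g)$ exceeds $2\varepsilon_0$. When the margin is at least $\gamma$, (1) gives

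$$\mathcal L(g)\le3\tau\sum_j(1-t_j^2)\le12V\tau\le\varepsilon_0,$$

so the procedure does not abstain.

Whenever it does not abstain, $\sum_jg(t_j)\le3\varepsilon_0<1/4$. Every factor then satisfies $|t_j|>1/d$. By (10), the other two estimates are within $9d\varepsilon_0+\varepsilon_0\le\varepsilon/10$ of $\sum_j\operatorname{sgn}t_j$ and $\log|\Pi|$, respectively. Rounding recovers the number $(k-\sum_j\operatorname{sgn}t_j)/2$ of negative factors, and hence the sign of $\Pi$. Exponentiation gives $|\Pi|$ with relative error at most $\varepsilon$.

It remains to count observations. The maximum principle bounds $(1-B(x))/x$ on $\Omega$ by $1+\max_\Omega|B|$. Since $\Omega$ is star-shaped, all three functions are bounded there by $Cd(\operatorname{diam}\Omega)^2\tau\max_\Omega|\beta|$. Use the real parts of the estimates in Theorem 3.1, and recall that $\tau/\varepsilon_0\le1/V$. By Lemma 4.2 it suffices that

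$$N\ge Cd^2(CV)^d\quad\text{(iid)},\qquad N^{1-2\eta}\ge Cd^2V^{-1}e^{\pi d}\quad\text{(tilted)}.\tag{11}$$

Substitute (9), and let $b\downarrow1$ and $\eta\downarrow0$ sufficiently slowly as $V\to\infty$. □

**Corollary 4.3 (All binary characters from one sample).** *Give the categories known labels in $\mathbb F_2^n$. With*

$$C\big(\min(m,n)+\log(1/\delta)\big)\,N_*(k,\varepsilon,\gamma)^{1+o(1)}$$

*iid observations, both conclusions of Theorem 4.1 hold for all characters of the label sum simultaneously, with probability at least $1-\delta$.*

*Proof.* Each character is the parity of a set $S$, and at most $2^{\min(m,n)}$ sets occur. The iid observations do not depend on $S$. Replace each of the three estimates by its median over independent batches, and take a union bound. □

### 4.3 Characters with values in an arc

**Theorem 4.4 (Arc characters).** *Fix $0<\phi<\pi$ and put $\gamma=\cos(\phi/2)$. Let $\theta_1,\dots,\theta_m$ lie in an interval of length $\phi$. For every stable count law, $N_*(k,\varepsilon,\gamma)^{1+o(1)}$ observations suffice to estimate $\mathbb Ee^{i\theta\cdot A}$ with relative error $\varepsilon$ and probability at least $9/10$, in either model.*

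*Proof.* Shifting all $\theta_i$ by a constant multiplies the character by a known phase. We may therefore assume $|\theta_i|\le\phi/2$ and take $\lambda_i=2\theta_i/\phi$. By (5), it is enough to estimate $\mathcal L(f_\phi)$ within $\varepsilon/4$. Here $f_\phi'(t)=1/(t-i\xi)$, where $\xi=\cot(\phi/2)$.

Fix $b>1$ and a small $\eta>0$, and use Lemma 4.2 with $a=0$. Put $\tau=1/\beta(i\xi)$, $B=\tau\beta$ and

$$\ell(x)=f_\phi(0)+\int_0^x\frac{1-B(v)}{v-i\xi}\,dv .$$

The singularity of the integrand is removable. Note that $\beta(i\xi)=\cosh(d\,u(\gamma_b))$, where $\gamma_b=\xi/\sqrt{b^2+\xi^2}$ tends to $\gamma$ as $b\downarrow1$.

The argument of $\cosh$ in (8) is imaginary on $[-1,1]$. Hence $|\beta|\le e^{\eta d}$ on a fixed thin closed ellipse around this interval that excludes $i\xi$. On that ellipse

$$|f_\phi(x)-\ell(x)|=\Big|\int_0^x\frac{B(v)}{v-i\xi}\,dv\Big|\le C\tau e^{\eta d}.$$

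Equations (3) and (4), with $|M(0)|\le k$, give $|\mathcal L(f_\phi)-\mathcal L(\ell)|\le Ck\tau e^{\eta d}$. Choose the least even $d$ making this bound at most $\varepsilon/8$. Then $d=(1+o(1))\log(k/\varepsilon)/(u(\gamma_b)-\eta)$ and $\tau\le C\varepsilon/k$.

The bounds of Lemma 4.2 also hold on a fixed small disc about $i\xi$, so the maximum principle controls the integrand of $\ell$ there. By Theorem 3.1, the sample sizes (11) with $V=k$ estimate $\mathcal L(\ell)$ within $\varepsilon/8$. Let $b\downarrow1$ and $\eta\downarrow0$ as before. □

## 5 Matching sampling lower bounds

**Theorem 5.1 (Optimality of both exponents).** *Consider binary laws of total $k$, in either model. Each of the following tasks requires at least $N_*(k,\varepsilon,\gamma)^{1-o(1)}$ observations for success probability $2/3$.*

- *(a) Finding the sign of $\Pi$, given that the margin is at least $\gamma$. Here $\varepsilon=1/2$.*
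- *(b) Estimating $|\Pi|$ with relative error $\varepsilon$, under the same promise.*
- *(c) Estimating $|\mathbb Ee^{i\phi A_2}|$ with relative error $\varepsilon$, where $0<\phi<\pi$ and $\gamma=\cos(\phi/2)$.*

These laws have variance at most $k$, so the bounds match Theorems 4.1 and 4.4. The proof compares two lists of factors $t,\tilde t$. Write $P,\tilde P$ for the corresponding laws of $Y$, and put

$$\Delta(w)=\sum_j\log(1+\tilde t_jw)-\sum_j\log(1+t_jw).$$

### 5.1 Realizing a signed measure by factors

**Lemma 5.2.** *Let $\nu$ be a real signed measure on a compact interval, with total mass zero and total variation $\|\nu\|$. Let $L\ge1$ and $n\ge2L^3\|\nu\|$ be positive integers. There are two lists of $nL(L+1)/2$ points in the interval whose power sums of degree $r$ differ by exactly $\int t^r\,d\nu$, for all $r\le L$.*

*Proof.* Rescale the interval to $[-1,1]$. For $c=\cos\alpha$, the roots of $T_j(x)=c$, with multiplicity, are $\cos((\alpha+2\pi i)/j)$ for $0\le i<j$. The sum of $T_r$ over these roots is $jT_{r/j}(c)$ if $j\mid r$, and zero otherwise.

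For each $j\le L$, put $n$ copies of the roots of $T_j=c_j$ in the first list and $n$ copies of the roots of $T_j=0$ in the second. We need

$$n\sum_{j\mid r}j\big[T_{r/j}(c_j)-T_{r/j}(0)\big]=\int T_r\,d\nu\qquad(1\le r\le L).$$

The term $j=r$ is $nrc_r$, so these equations determine $c_1,c_2,\dots$ successively. For $|c|\le1$ we have $|T_s(c)-T_s(0)|\le s\arcsin|c|\le\pi s|c|/2$. As long as the earlier $c_j$ lie in $[-1,1]$, this gives

$$|c_r|\le\frac{\|\nu\|}n+\frac\pi2\sum_{j\mid r,\ j<r}|c_j| .$$

The cubes of the proper divisors of $r$ sum to at most $r^3\sum_{s\ge2}s^{-3}<r^3/\pi$. Induction yields $|c_r|\le2r^3\|\nu\|/n\le1$. □

### 5.2 Comparing the two experiments

**Lemma 5.3 (No external field).** *Fix $b<1$ and $C_1$. Suppose that all $|t_j|,|\tilde t_j|\le b$ and that the power sums agree through degree $d$, where $2\le d\le C_1\log k$. For large $k$,*

$$H^2:=\sum_v\Big(\sqrt{P(v)}-\sqrt{\tilde P(v)}\Big)^2\le k^{1-d}(C\log k)^{4d+8}.$$

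*Proof.* Put $r=k^{-1/2}\log^2k$, and let $\Phi,\tilde\Phi$ be the moment generating functions. Their ratio is $e^{\Delta(\tanh y)}$, and $|\Delta(w)|\le2k|w|^{d+1}$ for $|w|\le1/2$. Hence, for complex $y=O(r)$,

$$|\tilde\Phi(y)/\Phi(y)-1|\le\delta:=k(Cr)^{d+1}=o(1).$$

Let $v$ be a possible value of $Y$ with $|v-\mathbb EY|\le kr$. Under tilts $|y|\le1$ the variance is at least $ck$. Some real $y=O(r)$ therefore gives the tilt of $P$ mean $v$. By Darroch's theorem [13], if a sum of independent Bernoulli variables has integer mean, that integer is a mode. By Chebyshev's inequality a mode has probability at least $c/\sqrt k$. Thus $P(v)e^{yv}\ge c\,\Phi(y)/\sqrt k$.

The product formula gives $|\Phi(y+i\theta)|\le\Phi(y)e^{-ck\theta^2}$ for $|\theta|\le\pi/2$, and likewise for $\tilde\Phi$. Split the Fourier inversion integral at $|\theta|=r$ to obtain

$$|\tilde P(v)-P(v)|e^{yv}\le\frac1\pi\int_{-\pi/2}^{\pi/2}|\tilde\Phi-\Phi|(y+i\theta)\,d\theta\le C\Phi(y)\big(r\delta+e^{-c\log^4k}\big).$$

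Since $\delta\ge e^{-C\log^2k}$, we conclude that $|\tilde P(v)/P(v)-1|\le C\delta\log^2k$. The two means agree, so Hoeffding's inequality bounds the mass of the remaining $v$ by $2e^{-(\log^4k)/2}$ under each law. Therefore $H^2\le C\delta^2\log^4k$. □

An unbounded field can move the law into an extreme tail. The next lemma therefore controls the likelihood ratio at every value of $Y$.

**Lemma 5.4 (All external fields).** *Fix $0<b<1$ and an open set $U$ with $[-1,1]\subset U\subset\{|w|<1/b\}$. Suppose that all $|t_j|,|\tilde t_j|\le b$, and that $t_j=\tilde t_j=b$ for $j>n$, where $1\le n=o(k)$. If $|\Delta|\le\delta=o(1)$ on $U$, then for large $k$ the laws tilted by $e^{yY}$ satisfy*

$$\sup_{y\in\mathbb R}\operatorname{KL}(P_y\,\|\,\tilde P_y)\le C\delta^2/k .$$

*Proof.* First tilt both laws by $y=-\operatorname{artanh}b$. This leaves the supremum unchanged and sends the common factors to zero. The other factors have modulus at most $b_1=2b/(1+b^2)<1$. The function $\Delta$ becomes $\Delta\big(\frac{w-b}{1-bw}\big)-\Delta(-b)$.

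Keep the notation $t,\tilde t$ for the new factors. The polynomials $f(w)=\prod_j(1+t_jw)$ and $\tilde f(w)=\prod_j(1+\tilde t_jw)$ have degree at most $n$. For some fixed $0<r_0<1$,

$$f(w)\ne0,\qquad|\tilde f(w)/f(w)-1|\le C\delta\qquad\text{when }\operatorname{dist}(w,[-1,1])\le2r_0 .\tag{12}$$

Let $\varpi$ be a uniform permutation of $\{1,\dots,k\}$, and let $e_r$ denote the elementary symmetric polynomials. For $\sigma\in\mathbb C^k$ put

$$\Lambda(\sigma)=\mathbb E\prod_j(1+t_j\sigma_{\varpi(j)})=\sum_{r\le n}e_r(t)\frac{e_r(\sigma)}{\binom kr},\tag{13}$$

and define $\tilde\Lambda$ similarly. On $\{-1,1\}^k$ these are the densities of the randomly permuted signs with respect to the uniform law. Thus $\rho(\sigma)=\tilde\Lambda(\sigma)/\Lambda(\sigma)$ is the likelihood ratio $\tilde P/P$ at $Y=\sum_i\sigma_i$.

Fix a sign vector $\sigma$ with average $\bar\sigma$, and put $J_r(x)=\mathbb E\prod_{i\le r}(x-\sigma_{\varpi(i)})$. This is a multiple of the $(k-r)$th derivative of $\prod_i(x-\sigma_i)$. The roots $\zeta_1,\dots,\zeta_n$ of $J_n$ therefore lie in $[-1,1]$. Comparing coefficients gives $e_r(\zeta)/\binom nr=e_r(\sigma)/\binom kr$. Hence $\Lambda(\sigma)$ is the value at $\zeta$ of the symmetric multiaffine polynomial in $n$ variables whose diagonal is $f$.

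We next show that the roots are clustered. Multiply the product defining $J_r$ by $\sum_i(x-\sigma_i)$, and use $(x-\sigma_i)^2=2x(x-\sigma_i)-(x^2-1)$. This gives

$$(k-r)J_{r+1}=\big[k(x-\bar\sigma)-2rx\big]J_r+r(x^2-1)J_{r-1}.$$

Let $\kappa=\sqrt{n/k}$, and let $x\in[-1,1]$ satisfy $|x-\bar\sigma|\ge4\kappa$. Since $4k\kappa-2n-n/\kappa\ge k\kappa$, induction gives $|J_{r+1}(x)|\ge\kappa|J_r(x)|>0$ for $r<n$. All $\zeta_i$ thus lie within $4\kappa=o(1)$ of $\bar\sigma$.

For complex $|s|\le r_0$, let $\sigma(s)$ be obtained by moving the coordinates equal to $1$ to $1+s$. This applies the affine map $x\mapsto x+s(1+x)/2$ to every coordinate. The roots undergo the same map, so they remain in the disc of radius $2r_0$ about $\bar\sigma$.

The Grace–Walsh–Szegő theorem [14] states that a symmetric multiaffine polynomial, evaluated at points of a disc, equals its diagonal at some point of that disc. Applied to $f$, it shows that $\Lambda(\sigma(s))\ne0$. Applied to $\tilde f-\rho(\sigma(s))f$, it shows that $\rho(\sigma(s))$ is a value of $\tilde f/f$ in the disc. By (12) and Cauchy's estimate,

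$$|\rho(\sigma)-1|\le C\delta,\qquad\Big|\frac d{ds}\rho(\sigma(s))\Big|_{s=0}\Big|\le C\delta .$$

Suppose that $\sigma$ has $j\ge k/2$ positive signs, and flip one of them to obtain $\sigma^-$. By symmetry and multiaffinity, the derivative of $\Lambda(\sigma(s))$ at zero is $\frac j2(\Lambda(\sigma)-\Lambda(\sigma^-))$. The same holds for $\tilde\Lambda$, so

$$\frac d{ds}\rho(\sigma(s))\Big|_{s=0}=\frac j2\,\frac{\Lambda(\sigma^-)}{\Lambda(\sigma)}\,\big(\rho(\sigma)-\rho(\sigma^-)\big).$$

By (13), the middle ratio is at least $(1-b_1)/(1+b_1)$. Hence $|\rho(\sigma)-\rho(\sigma^-)|\le C\delta/k$. If $j<k/2$, apply the same argument to the negative coordinates of $\sigma^-$.

It follows that flipping any one sign changes $\log\rho$ by at most $C\delta/k$. Under every tilt the signs are independent. The bounded differences inequality [15] now gives

$$\operatorname{KL}(P_y\|\tilde P_y)=\log\mathbb E_ye^{\log\rho}-\mathbb E_y\log\rho\le\frac k8\Big(\frac{C\delta}k\Big)^2 .\qquad\square$$

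### 5.3 Construction of the hard pairs

*Proof of Theorem 5.1.* In (a) and (b) put $\xi=0$ and $a=\gamma$. In (c) put $\xi=\cot(\phi/2)$ and take $a>0$ small. In (b) and (c), the logarithm of the target is $\sum_j\log|t_j-i\xi|$ plus a known constant.

Take $a<b<1$ and let $K=[-b,-a]\cup[a,b]$. Off $K$ define

$$s(x)=\sqrt{\frac{x^2-a^2}{x^2-b^2}},\qquad \operatorname{Re}s>0,\qquad R(x)=(x^2-b^2)s(x).$$

Both functions are even and analytic. On the imaginary axis $0<s<1$ and $R<0$. Fix a small $\eta>0$. By taking $b$ close to one, and $a$ close to zero in (c), we arrange that $u(s(i\xi))<u(\gamma)+\eta$.

Let $d$ be the largest even integer such that

$$\varepsilon\,e^{d(u(\gamma)+\eta)}\le k^{1-\eta}.\tag{14}$$

Thus $d\asymp\log k$. Define

$$F=\Big(\frac{1-s}{1+s}\Big)^{d/2}\quad\text{(iid)},\qquad F=e^{-\pi d/2}\big(\cosh(d\arccos s)-1\big)\quad\text{(tilted)}.$$

The second function is analytic for $\operatorname{Re}s>0$, because $(\arccos s)^2$ is. In both cases $F$ is even in $x$, satisfies $|F|\le2$, and is $O(x^{-2})$ at infinity. It is positive on the imaginary axis. On fixed bounded parts of that axis, $F\ge\frac14e^{-d\,u(s)}$ for large $d$.

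The function $1/R$ has integrable singularities at the endpoints of $K$. Collapsing Cauchy's integral onto $K$ gives real signed measures $\nu_0,\nu_1$ on $K$, of total variation at most $C$, with

$$\int\frac{d\nu_0(t)}{x-t}=\frac{F(x)}{R(x)},\qquad\int\frac{d\nu_1(t)}{x-t}=\frac{xF(x)}{R(x)} .\tag{15}$$

Both have total mass zero. The measure $\nu_0$ is odd. The measure $\nu_1$ is even, and so has mass zero on each interval. Integrating (15) along the imaginary axis gives

$$\nu_0([a,b])=\frac1\pi\int_0^\infty\frac{F(iv)}{|R(iv)|}\,dv,\qquad-\int\log|t-i\xi|\,d\nu_1=\int_\xi^\infty\frac{vF(iv)}{|R(iv)|}\,dv .$$

We use the first quantity in (a) and the second in (b) and (c). Restricting to a short fixed interval to the right of $\xi$ shows that it is at least $ce^{-d(u(\gamma)+\eta)}$.

In (a), let $\nu$ be the multiple of $\nu_0$ with $\nu([a,b])=1$. In (b) and (c), let $\nu$ be the multiple of $\nu_1$ with $\int\log|t-i\xi|\,d\nu=4\varepsilon$. By (14) the multiplier, and hence $\|\nu\|$, is $O(k^{1-\eta})$.

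Apply Lemma 5.2 on each interval of $K$, with $L=\lceil\log^2k\rceil$. In (a), apply it to $\nu-\delta_b+\delta_{-b}$, then add $b$ to the first list and $-b$ to the second. The two lists have the same length $n=O(k^{1-\eta}\log^{10}k)=o(k)$. Pad both with copies of $b$ to length $k$, and call them $\tilde t$ and $t$. All factors lie in $K$, so the margin promise holds in (a) and (b).

On each interval, the difference of the two counting measures has the same moments as $\nu$ through degree $L$. Polynomial approximation of analytic functions converges geometrically [12]. Therefore

$$\sum_jf(\tilde t_j)-\sum_jf(t_j)=\int f\,d\nu+O\big(ke^{-c\log^2k}\big),\tag{16}$$

uniformly over $f$ analytic and bounded by a fixed constant on a fixed neighborhood of $K$.

In (a) the numbers of negative factors differ by one, so the parities have opposite signs. In (b) and (c), (16) shows that the logarithms of the targets differ by at least $3\varepsilon>\log\frac{1+\varepsilon}{1-\varepsilon}$. In every case, a successful procedure makes the laws of its observations differ by at least $1/3$ in total variation.

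In the iid model $F=O(x^{-d})$ at infinity. By (15), the moments of $\nu$ vanish through degree $d-1\le L$. The power sums of the two lists thus agree through that degree, and Lemma 5.3 gives $H^2\le k^{-(1-o(1))d}$. Total variation between the $N$-sample laws is at most $\sqrt{NH^2}$. Hence

$$N\ge k^{(1-o(1))d}.\tag{17}$$

In the tilted model write $x=-1/w$. For $w\in[-1,1]$ we have $s(x)\ge1$, so $\arccos s$ is imaginary. By continuity there is a fixed convex neighborhood $U$ of $[-1,1]$, with closure in $\{|w|<1/b\}$, on whose closure $|F(-1/w)|\le2e^{-d(\pi/2-\eta)}$. Since $\nu$ has mass zero,

$$\frac d{dw}\int\log(1+tw)\,d\nu(t)=x^2\int\frac{d\nu(t)}{x-t}.$$

By (15), this is at most $Cke^{-d(\pi/2-\eta)}$ in modulus on $\partial U$. The maximum principle extends the bound to $U$. Integration from zero and (16) give

$$\sup_U|\Delta|\le\delta:=Cke^{-d(\pi/2-\eta)}.$$

For small $\eta$ we have $\delta=o(1)$, because $u(\gamma)<\pi/2$. By Lemma 5.4 and the chain rule, $N$ observations at adaptively chosen fields have relative entropy at most $CN\delta^2/k$. Pinsker's inequality yields

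$$N\ge ck/\delta^2\ge ck^{-1}e^{d(\pi-2\eta)}.\tag{18}$$

Finally, (14) gives $d\ge(1-O(\eta))\log(k/\varepsilon)/u(\gamma)$ for large $k$. Since $\eta$ is arbitrary, (17) and (18) prove the theorem. □

## 6 Limitations of moment information

The next result describes what polynomially many iid observations reveal about the factors. For continuous real $f$ on $[-1,1]$, let $E_d(f)$ be its uniform distance from the polynomials of degree at most $d$. Let $r_{k,N}(f)$ be the infimum of the errors with which $k^{-1}\sum_jf(t_j)$ can be estimated from $N$ iid observations, with probability at least $2/3$, uniformly over stable count laws of total $k$.

**Theorem 6.1 (One moment for each power of $k$).** *Fix $f$, an integer $d\ge2$, and $d-2<\alpha<d-1$. Then*

$$\lim_{k\to\infty}r_{k,\lceil k^\alpha\rceil}(f)=E_d(f).$$

*The limit is attained by an estimator that uses only the first $d$ sample cumulants of $A_S$.*

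*Proof.* Let $Q$ be a best approximation to $f$ of degree at most $d$. Part of Theorem 3.1 concerns the iid model, and its proof needs only $N\ge C$. With $V=k$ it gives

$$k^{-1}|\widehat{\mathcal L}(Q)-\mathcal L(Q)|\le Ck^{d/2-1-\alpha/2}\to0 .$$

The residue at infinity defining $\widehat{\mathcal L}(Q)$ involves the Taylor coefficients of $\widehat M$ only through order $d-1$. These are determined by the first $d$ sample cumulants. This proves the upper bound.

For the lower bound assume $E_d(f)>0$. By the equioscillation theorem [12], there are probability measures $\mu,\tilde\mu$, supported on $d+2$ points in all, with equal moments through degree $d$ and $\int f\,d(\tilde\mu-\mu)=2E_d(f)$. Contract their supports by a fixed factor $b<1$. This preserves the equality of moments.

For an integer $k_0$, round $k_0\mu$ and $k_0\tilde\mu$ to counting measures of mass $k_0$. The difference of the rounding errors has mass zero and total variation at most $d+2$. Lemma 5.2 on $[-b,b]$ cancels its first $d$ moments using a number of extra points that depends only on $d$. Choose $k_0$ so that the completed lists have length $k$.

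Their power sums agree through degree $d$. By Lemma 5.3, $NH^2\le k^{\alpha+1-d+o(1)}\to0$, so the two samples are asymptotically indistinguishable. The two targets differ by an amount that tends to $2E_d(f)$ as $k\to\infty$ and then $b\uparrow1$. □

In particular, for $N=k^\alpha$ with $0<\alpha<1$, the sample mean and variance are asymptotically optimal for every such average. Each further moment costs one more power of $k$.

The last two results show why the margin and the restriction on the character are needed. Both use one observation. If a likelihood ratio is everywhere within $\delta\le1/2$ of one, then Hoeffding's lemma bounds the relative entropy under every field by $C\delta^2$. Testing then requires at least $c\delta^{-2}$ observations in either model. The first construction is a centered form of the Chebyshev example in [11].

**Proposition 6.2 (Vanishing margin).** *For odd $k\ge3$ there are two binary laws with margin at least $1/(4k)$, equal moments through order $k-1$, and opposite parities. Distinguishing them requires at least $c\,9^k$ observations, even in the tilted model.*

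*Proof.* Take $t_j=\frac14\cos(2\pi j/k)$ and $\tilde t_j=-t_j$. Then $|t_j|\ge\frac14\sin(\pi/2k)\ge1/(4k)$. The numbers $4t_j$ and $4\tilde t_j$ are the roots of $T_k=1$ and $T_k=-1$. Hence $e_r(t)=e_r(\tilde t)$ for $r<k$, which gives the equality of moments, while $e_k(\tilde t)=-e_k(t)$.

Use (13) with $n=k$. The densities differ by at most $2\cdot4^{-k}$, and each is at least $(3/4)^k$. Their ratio is within $2\cdot3^{-k}$ of one. □

**Proposition 6.3 (Three character values).** *Let $\omega=e^{2\pi i/3}$ and $k\ge3$. There are two products of $k$ categorical laws on $\{0,1,2\}$ with equal moments through order $k-1$ and opposite nonzero values of $\mathbb E\,\omega^{A_1+2A_2}$. Every factor of this character has modulus $1/4$. Distinguishing the laws requires at least $c\,4^k$ observations, even in the tilted model.*

*Proof.* Put $L_s(z)=\frac13\sum_{r=0}^2\omega^{-rs}z_r$. For real $\theta$ let $\alpha_j=(2\pi j+\theta)/k$ and

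$$p_\theta=\prod_{j=1}^k\Big(L_0+\tfrac14e^{i\alpha_j}L_1+\tfrac14e^{-i\alpha_j}L_{-1}\Big).$$

Each factor is a categorical law with probabilities at least $1/6$. Its value at $(1,\omega,\omega^2)$ is $e^{i\alpha_j}/4$. Hence $p_0$ and $p_\pi$ have opposite character values.

As a function of $\theta/k$, the product is a trigonometric polynomial of degree at most $k$ and period $2\pi/k$. Only its terms in $L_1^k$ and $L_{-1}^k$ can depend on $\theta$, so

$$p_0-p_\pi=\pm2\cdot4^{-k}\big(L_1^k+L_{-1}^k\big).$$

This vanishes to order $k$ at $(1,1,1)$, which gives the equality of moments. Its coefficients are at most $4^{1-k}$ times those of $L_0^k$ in modulus. The coefficients of either law are at least $2^{-k}$ times those of $L_0^k$. The likelihood ratio is therefore within $4\cdot2^{-k}$ of one. □

## 7 Implementation and scope

In the iid model the three test functions of Section 4.2 are polynomials of degree at most $d+2$. The certificate therefore evaluates three affine combinations of $O(\log(V/\varepsilon))$ sample cumulants. In the tilted model it evaluates three affine combinations of $O(\log(V/\varepsilon))$ sample means. Its fields are chosen in advance, and they stay bounded if a fixed slack in the exponent is allowed. By Theorem 5.1, adaptivity and stronger fields do not improve the exponent. The fields depend on the character, so Corollary 4.3 is stated only for the iid model.

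The proof of Theorem 4.4 uses only that $|Y|\le k$ and that $\mathbb Ee^{yY}$ has no zero in the strip $|\operatorname{Im}y|<\pi/2$. With Theorem 5.1(c), it gives the exact exponents for estimating $\mathbb Ee^{i\phi Y/2}$ over this larger class of observables as well.

For illustration, the particle number $X$ in a $k$-site subsystem of a number-conserving free-fermion state is Poisson-binomial, and its statistics determine the entanglement entropy [16]. The purity of the subsystem is $\prod_j(1+t_j^2)/2=|\mathbb E\,i^X|^2$. Take $\phi=\pi/2$ in Theorems 4.4 and 5.1(c). In the worst case, estimating the purity to a fixed small relative error from independent measurements of $X$ takes $k^{(1+o(1))\log k/\log(1+\sqrt2)}$ measurements.

The exponents are asymptotic at fixed $\gamma$. We do not determine the transition between fixed margins and the margin of order $1/k$ in Proposition 6.2, and we do not claim small budgets at moderate variance. The certificate checks its own approximation error, but it takes stability and the variance bound as hypotheses.

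## Disclosure of AI assistance

This manuscript was produced by an AI system. The results are analytic and do not rely on numerical computation. The proofs have not been machine-checked.
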